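# SOLVING DYNAMIC BLP BACKWARD: CLOSED-FORM SHARE INVERSION AND THE CONSISTENCY OF MAXIMUM LIKELIHOOD WHEN BUYERS LEAVE THE MARKET

Claude

*Autonomous unpublished manuscript*

In the durable goods model of Dubé, Fox, and Su (2012), finitely many types of logit consumers leave the market when they buy, and the demand shocks are recovered by solving a nonlinear system in every period. We show that these systems have a closed-form solution when the model is indexed by the type shares at the end of the sample and run backward. For one market with unrestricted type shares, this removes the share inversion from estimation. Up to a factor that depends only on the data, the Jacobian in the likelihood is the determinant with which the forward algorithm magnifies errors in the type shares. Maximum likelihood therefore rewards numerical instability.

We study the consequences for two types in one long market with stationary Gaussian prices and shocks, where one type eventually dominates. If an explicit long-run correlation exceeds 1/2, maximum likelihood is inconsistent for the tastes of the remaining consumers on any compact parameter set that has those tastes in its interior. If the correlation is below 1/2, it is consistent for them on sufficiently small sets. The backward criterion without the Jacobian is consistent for them in both cases, on compact sets of any size.

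KEYWORDS: Random coefficients logit demand, durable goods, share inversion, maximum likelihood, invertibility.

## 1. INTRODUCTION

DYNAMIC VERSIONS OF THE DEMAND MODEL of Berry, Levinsohn, and Pakes (1995; hereafter BLP) are a standard tool for studying durable goods (Nair (2007), Gowrisankaran and Rysman (2012)). Dubé, Fox, and Su (2012; hereafter DFS) compared two ways to maximize the likelihood of such a model. The nested fixed point (NFP) algorithm inverts the share equations in period 1, updates the mix of consumers who have not yet bought, and moves to period 2. Their constrained optimization (MPEC) algorithm imposes the equations of all periods as constraints. Both evaluate a Jacobian determinant in each period. We ask whether the inversion and the Jacobian belong to the model, or only to the direction in which it is solved.

Our first result is that they belong to the direction. Given the type shares at the end of the sample, all shocks and all earlier type shares follow from an explicit recursion. With $J$ products, $T$ periods, and $R$ types, the $JT$ share equations reduce to $R-1$ equations that match the initial type shares. None remain when those shares are free parameters. The associated change of variables has determinant one.

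Our second result identifies the Jacobian in the likelihood with the sensitivity of the final type shares to the initial ones. A parameter value thus receives a bonus for making NFP unstable. We show that the bonus can outweigh the loss of fit. For two types in one long stationary market, we find the threshold at which it does so near the true tastes. Above the threshold, maximum likelihood reports persistent heterogeneity in a market that has none. Dropping the Jacobian from the backward criterion restores consistency.

The closest computational work expresses the shocks in closed form given one auxiliary number per consumer type, such as an inclusive value or a no-purchase probability (Kalouptsidi (2012), Fukasawa (2024), Aguirregabiria, Liu, and Luo (2026)). The first equation of our recursion is a version of their identity. Those methods iterate until the auxiliary numbers are consistent in every market and period. Doi (2022) avoided iteration by using data on sales by type. Other algorithms for dynamic BLP remain iterative (Sun and Ishihara (2019), Fukasawa (2026)). What we add is that, when buyers leave, the auxiliary vector is next period's state. It requires neither iteration nor extra data.

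Several ideas have counterparts elsewhere. The backward update has the form of the recursive mixture estimators of Smith and Makov (1978) and Newton (2002). Triangular maps with unit determinant appear in Dinh, Krueger, and Bengio (2014). Breidt, Davis, Hsu, and Rosenblatt (2006) computed the residuals of a noninvertible moving average backward from a terminal value, which is the linear analog of our construction. We know of no earlier analysis of this noninvertibility, or of its effect on consistency, in the durable goods likelihood.

Section 2 sets out the model, and Section 3 gives the recursion. Section 4 analyzes the Jacobian. Section 5 contains the statistical results, and Section 6 concludes.

## 2. THE DURABLE GOODS MODEL

Let $\lambda_t^r$ be the share of type $r$ among the consumers still in the market at the start of period $t$. Let $u_{jt}^r+\xi_{jt}$ be that type's mean utility from product $j$, net of the value of waiting. The choice probabilities are

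$$
\pi_{0t}^r=\Big(1+\sum_{k=1}^J e^{u_{kt}^r+\xi_{kt}}\Big)^{-1},\qquad \pi_{jt}^r=\pi_{0t}^r\,e^{u_{jt}^r+\xi_{jt}}. \tag{1}
$$

Buyers leave and nobody enters, so market shares and type shares satisfy

$$
S_{jt}=\sum_r\lambda_t^r\pi_{jt}^r\quad(j=0,\dots,J),\qquad \lambda_{t+1}^r=\lambda_t^r\pi_{0t}^r/S_{0t}. \tag{2}
$$

Observed shares are positive. We write $y_{jt}=\log(S_{jt}/S_{0t})$ and $\ell_t=(\log(\lambda_t^r/\lambda_t^R))_{r<R}$.

In DFS, prices follow $p_t=\rho_0+\rho p_{t-1}+\psi_t$, and the shocks $(\psi_t,\xi_t)$ are i.i.d. $N(0,\Omega)$. Let $\omega=(\rho_0,\rho,\Omega)$. A type with tastes $\theta=(\beta,\alpha)\in\mathbb R^{J+1}$ has net utility $u_j(p;\theta,\omega)=\beta_j-\alpha p_j-v(p)$, where

$$
v(p)=\delta\,E\Big[\log\Big(e^{v(p_{t+1})}+\sum_j e^{\beta_j-\alpha p_{j,t+1}+\xi_{j,t+1}}\Big)\,\Big|\,p_t=p\Big] \tag{3}
$$

and $\delta\in[0,1)$ is known. Net utilities therefore depend on prices but not on realized shocks. Given $p_0$, the likelihood in DFS's equation (13) is

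$$
L=\prod_{t=1}^T\frac{\phi_\Omega(\psi_t,\xi_t)}{\det(\partial s_t/\partial\xi_t)}. \tag{4}
$$

Here $\phi_\Omega$ is the normal density, $s_t$ is the vector of predicted inside shares given $\lambda_t$, and $\xi_t$ solves (2). That solution exists and is unique by Berry (1994).

## 3. A BACKWARD RECURSION FOR THE DEMAND SHOCKS

The sales of a product, relative to the number of non-buyers, are a linear function of the type shares *among the non-buyers*. The non-buyers are next period's market. This suggests computing, for $t=T,\dots,1$,

$$
\xi_{jt}=y_{jt}-\log\sum_r\lambda_{t+1}^r e^{u_{jt}^r},\qquad
\lambda_t^r=S_{0t}\,\lambda_{t+1}^r\Big(1+\sum_j e^{u_{jt}^r+\xi_{jt}}\Big). \tag{5}
$$

The following theorem allows more general expectations than (3).

**THEOREM 1:** *Fix prices, and let each $u_{jt}^r$ be a constant or a smooth function of $(\xi_{t+1},\dots,\xi_T)$.*

*(i) For any positive market shares and any positive type shares $\lambda_{T+1}$, recursion (5) produces a solution $(\lambda_1,\xi)$ of (2). Every solution with positive type shares arises from exactly one $\lambda_{T+1}$.*

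*(ii) The map $(\ell_1,\xi)\mapsto(\ell_{T+1},y)$ is a diffeomorphism of $\mathbb R^{R-1+JT}$ with Jacobian determinant one.*

All proofs appear in Appendix A. One pass of (5) takes $O(JRT)$ operations, the same order as one evaluation of the predicted shares.

In one market with unrestricted $\lambda_1$, any GMM or likelihood criterion can be optimized over $\lambda_{T+1}$ instead. The estimator is unchanged, and there is no share inversion or share tolerance. With $N$ markets and a common $\lambda_1$, each market has its own terminal shares, and MPEC needs $N(R-1)$ constraints to match $\lambda_1$. In the Monte Carlo design of DFS, five such constraints replace 500 share equations.

The Bellman equation (3) must still be solved. Under perfect foresight with a given terminal value of waiting, however, the value of waiting at $t$ is an explicit function of later shocks. It can be computed in the same pass, so both inner loops disappear. The theorem does not cover entry, repeat purchases, or values of waiting that depend on the current shock.

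## 4. THE JACOBIAN AND NUMERICAL STABILITY

From here on, net utilities do not depend on realized shocks, as in DFS. Derivatives of type shares hold the data fixed.

### 4.1. *What the Jacobian Measures*

**THEOREM 2:** *The map $\ell_{T+1}\mapsto\ell_1$ is a diffeomorphism, and all eigenvalues of $\partial\ell_t/\partial\ell_{t+1}$ lie in $(0,1]$. Let $\gamma_t=-\log\det(\partial\ell_t/\partial\ell_{t+1})\ge0$ and $\Gamma=\sum_t\gamma_t$. Then $\det(\partial s_t/\partial\xi_t)=e^{-\gamma_t}\prod_{j=0}^JS_{jt}$. Consequently,*

$$
L=\frac{\tilde L\,e^{\Gamma}}{\prod_{t}\prod_{j=0}^J S_{jt}},\qquad \tilde L=\prod_t\phi_\Omega(\psi_t,\xi_t),\qquad e^{\Gamma}=\det\frac{\partial\ell_{T+1}}{\partial\ell_1}. \tag{6}
$$

The forward recursion thus expands volume and the backward recursion contracts it. With two types, $e^\Gamma$ is exactly the first-order factor by which NFP magnifies an error in the initial log odds.

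The same factor cancels when the type shares are integrated out. For a prior density $\varphi$ on $\ell_1$, the marginal likelihood is a data-only constant times $\int\tilde L\,\varphi(\ell_1)\,d\ell_{T+1}$. Under a flat prior, $\tilde L$ is therefore proportional to the posterior density in terminal coordinates. We call $\tilde L$ the *backward criterion*.

### 4.2. *Errors in the Forward Algorithm*

The growth of forward errors can be bounded from the data. Let $M_t=\prod_{s<t}S_{0s}$ be the fraction of consumers remaining at $t$.

**PROPOSITION 3:** *Suppose NFP starts at $\lambda_1$, stops each inner loop at predicted shares with $\sum_{j=0}^J|\tilde S_{jt}-S_{jt}|\le\epsilon_{\rm in}$, and updates the type shares using the resulting shocks. Then its terminal shares satisfy*

$$
\|\tilde\lambda_{T+1}-\lambda_{T+1}\|_1\le\epsilon_{\rm in}\sum_{t=1}^T M_t/M_{T+1}.
$$

Errors in the levels of the type shares can thus be greatly magnified only when the market becomes heavily depleted.

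## 5. ESTIMATION FROM ONE LONG MARKET

### 5.1. *Assumptions*

We now fit the model of Section 2 with $R=2$ to a single market and let $T\to\infty$. We write $\lambda_t$ for the share of type 1 and $\vartheta=(\theta^1,\theta^2,\omega)$. Stars denote true values. Three assumptions hold throughout.

(A1) Prices are stationary, and $\rho^*$ is nonsingular.

(A2) The true population has a type with tastes $\theta^*$ and positive mass. If it has a second type with different tastes, that type has a smaller value of $E\log\pi_{0t}$.

(A3) Estimators maximize over $\vartheta\in\Theta\times\Theta\times\mathcal O$ and $\lambda_1\in[0,1]$, or equivalently $\lambda_{T+1}\in[0,1]$. The sets $\Theta\ni\theta^*$ and $\mathcal O\ni\omega^*$ are compact. On $\mathcal O$, $\Omega$ is positive definite and $\rho$ has spectral radius below one.

Up to labeling, (A2) excludes only an exact tie between two distinct types. The second type dies out at an exponential rate, so we ask only that an estimator recover $\omega^*$ and the tastes of the consumers who remain. We call it *consistent* if, almost surely,

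$$
\mathcal D_T=|\hat\omega-\omega^*|+\frac1T\sum_{t=1}^T\Big(\hat\lambda_{t+1}|\hat\theta^1-\theta^*|+(1-\hat\lambda_{t+1})|\hat\theta^2-\theta^*|\Big)\to0 .
$$

### 5.2. *Estimation Without the Jacobian*

**THEOREM 4:** *Under (A1)–(A3), every sequence of maximizers of $\tilde L$ is consistent.*

### 5.3. *Estimation With the Jacobian*

Let $u^*(p)=u(p;\theta^*,\omega^*)$ and $y_t^*=u^*(p_t)+\xi_t$. Let $S_t^*$ be the corresponding vector of inside logit shares, and let $H_t=\operatorname{diag}(S_t^*)-S_t^*S_t^{*\prime}$. Write $\xi_t=B^*\psi_t+e_t$, where $e_t\sim N(0,\Sigma^*)$ is independent of all prices.

For a direction $\eta\in\mathbb R^{J+1}$ in taste space, put $\Delta_t=\partial_\theta u(p_t;\theta^*,\omega^*)\,\eta$ and define

$$
\mathcal I=E[\Delta_t'H_t\Delta_t],\qquad U=E[\Delta_t'\Sigma^{*-1}\Delta_t],\qquad \Lambda=\sum_{k\in\mathbb Z}\operatorname{Cov}(\Delta_t'S_t^*,\Delta_{t+k}'S_{t+k}^*).
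$$

The variable $\Delta_t'S_t^*$ is the first-order difference in exit rates between two types separated in direction $\eta$. We call $\eta$ *neutral* if this difference has mean zero. Neutral directions form a subspace of dimension at least $J$.

The variable $\Delta_t'\Sigma^{*-1}e_t$ is the score in direction $\eta$. It is serially uncorrelated, has variance $U$, and is uncorrelated with $\Delta_s'S_s^*$ for $s\ne t$. By Gaussian integration by parts, its covariance with $\Delta_t'S_t^*$ is $\mathcal I$, which is positive for $\eta\neq0$ by Lemma 6. The long-run correlation of the two variables is therefore

$$
\chi(\eta)=\mathcal I/\sqrt{U\Lambda}\in(0,1].
$$

Let $\chi^*$ be the maximum of $\chi$ over nonzero neutral directions.

**THEOREM 5:** *Assume (A1)–(A3).*

*(i) Suppose $\chi^*>1/2$ and $\theta^*$ is interior to $\Theta$. There is $c>0$ such that, almost surely, every sequence of maximizers of $L$ satisfies $\liminf\mathcal D_T\ge c$ and $\liminf\hat\Gamma/T\ge c$.*

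*(ii) Suppose $\chi^*<1/2$. There is a neighborhood of $(\theta^*,\omega^*)$ such that every sequence of maximizers of $L$ is consistent whenever $\Theta\times\mathcal O$ lies in that neighborhood.*

Part (i) applies even when the data come from a homogeneous logit, and however small $\Theta$ is. At the resulting estimate, NFP magnifies errors exponentially in $T$.

The mechanism is as follows. Two nearby types separated in a neutral direction can be kept in the market forever, but only by a choice of $\lambda_1$ that is tuned to the whole sample. Their shares then fluctuate, which worsens the fit, while the Jacobian pays a bonus in every period. For types $\epsilon$ apart, the proof shows that the net gain per period has the sign of $4\mathcal I^2-U\Lambda$ when $\epsilon$ is small.

### 5.4. *Examples*

Both cases of Theorem 5 occur. Differentiating (3) shows that the derivative $\dot v$ of the value of waiting in direction $\eta$ solves

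$$
\dot v(p_t)=\delta E[\dot v(p_{t+1})+\Delta_{t+1}'S_{t+1}^*\mid p_t].
$$

We take $\alpha^*=0$, which makes $S_t^*$ i.i.d., and any $\delta$.

First, take two products with equal intercepts. Use the shock distribution of DFS, with independence across products, unit variances, and correlation $1/2$ between $\psi_{jt}$ and $\xi_{jt}$. Raising one intercept and lowering the other gives $\dot v=0$ and $\Delta_t=(1,-1)'$, which is neutral. As the intercepts fall, so that purchases become rare, $\chi^2\to0.75/(e-1)\approx0.44$. Part (i) applies.

Second, take one product, $B^*=0$, and $\operatorname{Var}\xi_t=1$. The only neutral direction has $\Delta_t$ proportional to $p_t-Ep_t$, and

$$
\chi^{*2}=\frac{(E[S_t^*(1-S_t^*)])^2}{\operatorname{Var}S_t^*+(ES_t^*)^2\frac{1+\rho^*}{1-\rho^*}}\;\longrightarrow\;\Big(e-1+\frac{1+\rho^*}{1-\rho^*}\Big)^{-1}
$$

as purchases become rare. Part (i) then applies at $\rho^*=0.2$, and part (ii) at $\rho^*=0.8$.

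Since $\chi^*$ is continuous in the true parameters, these conclusions persist for small nonzero $\alpha^*$.

## 6. CONCLUSIONS

When buyers leave the market, the share inversion in the DFS model is explicit in reverse time, and the Jacobian in the likelihood measures the instability of solving the model forward. For two types in one long market, keeping the Jacobian causes inconsistency when $\chi^*>1/2$. Dropping it yields a consistent estimator that needs no share inversion.

We have not settled the case $\chi^*=1/2$, or the behavior of maximum likelihood on large parameter sets when $\chi^*<1/2$. Theorem 5 does not apply to the Monte Carlo design of DFS, which pools five markets and lets only the price coefficient vary across types. We report no timing experiments.

## APPENDIX A: PROOFS

### A.1. *The Recursion and the Jacobian*

PROOF OF THEOREM 1: If $(\lambda_1,\xi)$ solves (2), then $\lambda_t^r\pi_{jt}^r=S_{0t}\lambda_{t+1}^re^{u_{jt}^r+\xi_{jt}}$ for $j\ge1$. Summing over $r$ gives the first equation of (5). The second restates the update in (2).

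Conversely, let (5) define $\xi_t$ and $\lambda_t$. This is explicit because $u_t$ involves only shocks already computed. Then $\sum_r\lambda_t^r=S_{0t}(1+\sum_je^{y_{jt}})=1$ and $\lambda_t^r\pi_{0t}^r=S_{0t}\lambda_{t+1}^r$. Hence $\sum_r\lambda_t^r\pi_{jt}^r=S_{0t}e^{y_{jt}}=S_{jt}$. Since $(\lambda_1,\xi)$ determines $\lambda_{T+1}$, part (i) follows.

For (ii), note that $\ell_{t+1}^r-\ell_t^r=\log(\pi_{0t}^r/\pi_{0t}^R)$ depends only on $\xi_t,\dots,\xi_T$. So $(\ell_1,\xi)\mapsto(\ell_{T+1},\xi)$ translates $\ell_1$ by a function of $\xi$. Next, by (5), $y_t-\xi_t$ depends only on $\ell_{T+1}$ and $\xi_{t+1},\dots,\xi_T$. So $(\ell_{T+1},\xi)\mapsto(\ell_{T+1},y)$ is triangular with unit diagonal. Both maps are diffeomorphisms with determinant one. *Q.E.D.*

PROOF OF THEOREM 2: By Berry's theorem, each $\lambda_1$ belongs to exactly one solution of (2). So $\ell_{T+1}\mapsto\ell_1$ is a bijection.

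Let $b_j^k=\lambda_t^k\pi_{jt}^k/S_{jt}$ for $j=0,\dots,J$, and let $f=d\log\lambda_{t+1}$. Differentiating (5) gives $d\xi_{jt}=-b_j'f$ and $d\log\lambda_t^r=f^r+\sum_{j\ge1}\pi_{jt}^r\,d\xi_{jt}$. Since $b_0=\lambda_{t+1}$, we have $b_0'f=0$. Therefore

$$
d\log\lambda_t=f-Pf,\qquad P^{rk}=\sum_{j=0}^J\pi_{jt}^r\,b_j^k .
$$

The matrix $P$ is stochastic with positive entries. It is self-adjoint and positive semidefinite in $L^2(\lambda_t)$. Its eigenvalues on $\mathbb R^R$ modulo constants therefore lie in $[0,1)$. This proves the first sentence of the theorem.

Apply Theorem 1(ii) to one period, and factor the map as $(\ell_t,\xi_t)\mapsto(\ell_t,y_t)\mapsto(\ell_{t+1},y_t)$. The second factor has determinant $e^{\gamma_t}$, so the first has determinant $e^{-\gamma_t}$. Finally, the map from $y_t$ to the inside shares has determinant $\prod_{j=0}^JS_{jt}$. *Q.E.D.*

PROOF OF PROPOSITION 3: Put $z=S_{0t}\lambda_{t+1}$. Then (5) reads

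$$
\lambda_t=z+\sum_{j\ge1}S_{jt}\,b_j(z),\qquad b_j^r(z)=\frac{z^re^{u_{jt}^r}}{\sum_kz^ke^{u_{jt}^k}}.
$$

The derivative of the right side in $z$ has nonpositive off-diagonal entries and unit column sums. Its inverse is therefore nonnegative with unit column sums. It follows that $\|dz\|_1\le\|d\lambda_t\|_1+\sum_{j\ge1}|dS_{jt}|$.

The approximate NFP step is exact for $(\tilde\lambda_t,\tilde S_t)$. Integrating along the segment from $(\lambda_t,S_t)$ to that point gives

$$
S_{0t}\|\tilde\lambda_{t+1}-\lambda_{t+1}\|_1\le\|\tilde z-z\|_1+|\tilde S_{0t}-S_{0t}|\le\|\tilde\lambda_t-\lambda_t\|_1+\epsilon_{\rm in}.
$$

Multiply by $M_t$ and sum over $t$. *Q.E.D.*

### A.2. *Limits of the Two Criteria*

Let $Z_t=(p_t,p_{t-1},y_t^*)$ and $G(y)=\log(1+\sum_je^{y_j})$. The letter $C$ denotes constants, and $W$ denotes an *envelope* $Ce^{C|Z_t|}$. Both may change between occurrences.

**LEMMA 6:** *On the compact parameter set, $u$ is continuous, and both $|u|$ and its Lipschitz constant in $(\theta,\omega)$ are at most $C(1+|p|)$. It has three continuous $\theta$-derivatives, bounded by a polynomial in $|p|$. For fixed $\omega$, the map $\theta\mapsto u(\cdot;\theta,\omega)$ and its derivative are injective.*

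PROOF: Let $v_n$ be the iterates of (3) from zero, and write the shocks as $\Omega^{1/2}$ times standard normals. The powers of $\rho$ decay geometrically and uniformly. So, uniformly in the horizon, future prices have $k$th moments at most $C_k(1+|p|)^k$ and are Lipschitz in $\omega$ in $L^1$ with constant $C(1+|p|)$. Log-sum-exp is 1-Lipschitz in the maximum norm. Summing over horizons with weights $\delta^i$ gives locally uniform convergence of $v_n$ and the first sentence.

A $k$th $\theta$-derivative of $v_{n+1}$ equals $\delta E[\pi_0\,\partial^kv_n+\text{remainder}]$. The remainder is a sum of products of prices and lower derivatives, with bounded coefficients. Induction on $k\le4$ gives the bound $C(1+|p|)^k$, uniformly in $n$. The first three derivatives therefore converge locally uniformly.

Finally, (3) implies $v(p)=\sum_{i\ge1}\delta^iE[G(u(p_{t+i})+\xi_{t+i})\mid p_t=p]$. So $u$ determines $v$, and hence $\theta$. Differentiating this formula gives the same conclusion for the derivative. *Q.E.D.*

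Write $u^r=u(p_t;\theta^r,\omega)$, $D=u^1-u^2$, and $\lambda=\lambda_{t+1}$. Let $m_j(\lambda,p_t)=\log(\lambda e^{u_j^1}+(1-\lambda)e^{u_j^2})$. With two types, (5) becomes

$$
\xi_t=y_t-m,\qquad \ell_t-\ell_{t+1}=h_t:=G(y_t+u^1-m)-G(y_t+u^2-m). \tag{7}
$$

We have $|h_t|\le|D|$, and $h_t$ is Lipschitz in $(y_t,u^1,u^2)$, uniformly in $\lambda$. By Theorem 2, $\ell_t$ is 1-Lipschitz in $\ell_{t+1}$. With $b_j=\lambda e^{u_j^1-m_j}$,

$$
e^{-\gamma_t}=1-\sum_{j\ge1}(\pi_{jt}^1-\pi_{jt}^2)(b_j-\lambda)=\sum_{j=0}^J\frac{\pi_{jt}^1\pi_{jt}^2}{S_{jt}}\ge e^{-2|D|}. \tag{8}
$$

The first equality differentiates (7), and the second is $P^{12}+P^{21}$. In particular,

$$
0\le\gamma_t\le\lambda(1-\lambda)\,|\theta^1-\theta^2|\,W. \tag{9}
$$

The functions $h_t$ and $\gamma_t$, and the update of $\lambda$, extend continuously to $\lambda\in[0,1]$.

Given $\mathcal F_t=\sigma(Z_{t+1},Z_{t+2},\dots)$, the pair $(p_{t-1},y_t^*)$ has a nondegenerate normal law $Q(p_t,\cdot)$ that depends only on $p_t$. Drawing from $Q$ and applying (7) to $y_t^*$ defines a Markov chain from $(\lambda_{t+1},p_t)$ to $(\lambda_t,p_{t-1})$. Call $(\vartheta,\mu)$ a *stationary pair* if $\mu$ is an invariant law of this chain at $\vartheta$. Below, $E$ refers to the stationary chain. Under it, $Z_t$ has its true distribution, because the reversed price process has a unique invariant law.

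**LEMMA 7:** *Almost surely, the following holds for all sequences of parameters $(\vartheta_T,\lambda_{T+1})$. Every subsequence has a further subsequence and a stationary pair $(\vartheta,\mu)$ such that $\vartheta_T\to\vartheta$ and*

$$
\frac1T\sum_tF(\lambda_{t+1},p_t,p_{t-1},y_t,\vartheta_T)\to EF(\lambda_{t+1},Z_t,\vartheta)
$$

*for every continuous $F$ bounded by an envelope.*

PROOF: By (A2) and the ergodic theorem, the true share of any second, distinct type decays exponentially. Also $|p_t|=o(t)$. Hence $\sum_t|y_t-y_t^*|<\infty$ almost surely. Replacing $y$ by $y^*$ changes $\ell_{t+1}$ by at most $C\sum_{s>t}|y_s-y_s^*|$, uniformly in the parameters and in $T$. We may therefore use $y^*$.

Fix a bounded Lipschitz function $F(\lambda,Z)$, and let $\bar F(\lambda,p)$ be its integral against $Q(p,\cdot)$. For fixed parameters, $\lambda_{t+1}$ is $\mathcal F_t$-measurable. So $F(\lambda_{t+1},Z_t)-\bar F(\lambda_{t+1},p_t)$ is a bounded reverse martingale difference. By Azuma's inequality, its average exceeds any fixed level with exponentially small probability.

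Eventually $\sum_{t\le T}(1+|p_t|)\le T^2$. Moving $\vartheta$ by $T^{-3}$ and $\ell_{T+1}$ by $T^{-1}$ then moves every $\lambda_t$ by $O(1/T)$. If $|\ell_{T+1}|>T^3$, all $\lambda_t$ are within $e^{-T}$ of the same endpoint. A grid of polynomial size and the Borel–Cantelli lemma thus show that the average tends to zero uniformly in the parameters. This holds simultaneously for a countable family of functions $F$ that determines probability laws.

By the ergodic theorem, the empirical laws of $(\lambda_{t+1},Z_t)$ have bounded exponential moments of every order. So a subsequence converges weakly, together with the integrals in the statement. By the previous step, the limit has the form $\mu\otimes Q$. The empirical laws of $(\lambda_{t+1},p_t)$ and $(\lambda_t,p_{t-1})$ differ by $O(1/T)$, and the update is continuous. Hence $\mu$ is invariant. *Q.E.D.*

Let $\vartheta^\circ=(\theta^*,\theta^*,\omega^*)$, with criterion values $\tilde L^\circ$ and $L^\circ$. For a stationary pair, define $\bar\gamma=E\gamma_t$ and

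$$
K=E\log\frac{\phi_{\Omega^*}(\psi_t,\xi_t)}{\phi_\Omega\big(p_t-\rho_0-\rho p_{t-1},\;y_t^*-m(\lambda_{t+1},p_t)\big)},
$$

where the numerator uses the true shocks. Let $\mathcal D$ be the analog of $\mathcal D_T$ with an expectation in place of the average. Along the subsequences of Lemma 7,

$$
\tfrac1T\log(\tilde L/\tilde L^\circ)\to-K,\qquad \tfrac1T\log(L/L^\circ)\to\bar\gamma-K,\qquad \tfrac1T\Gamma\to\bar\gamma,\qquad \mathcal D_T\to\mathcal D. \tag{10}
$$

**LEMMA 8:** *We have $K\ge0$, and $K=0$ implies $\mathcal D=0$.*

PROOF: Let $f_\omega$ be the stationary price density under $\omega$. Multiply the denominator in $K$ by $f_\omega(p_{t-1})/f_\omega(p_t)$, and the numerator by the same ratio at $\omega^*$. The logs of these ratios have mean zero. The numerator becomes the density of $Q(p_t,\cdot)$, and the denominator becomes another density for $(p_{t-1},y_t^*)$ given $(\lambda_{t+1},p_t)$. So $K$ is an expected Kullback–Leibler divergence and is nonnegative. The same argument applies if $\lambda_{t+1}$ is replaced by a constant.

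If $K=0$, the two conditional laws agree $\mu$-almost everywhere. The reversed price kernels then agree, and so do their invariant laws. This identifies $\rho_0$, $\rho$, and $\operatorname{Var}\psi_t$. Given both prices, the fitted law of $y_t^*$ is $N(m+B\psi_t,\Sigma)$, with $B$ and $\Sigma$ computed from $\Omega$. Comparing variances and slopes in $p_{t-1}$ gives $\Sigma=\Sigma^*$ and $B\rho^*=B^*\rho^*$. By (A1), $\omega=\omega^*$. Comparing means gives $m(\lambda,p)=u^*(p)$ for $\mu$-almost every $(\lambda,p)$.

Write the update as $\Phi(\lambda,p,y)=S_0\lambda+\sum_{j\ge1}S_jb_j$. By invariance, the last equality also holds after two steps of the chain. Since $Q$ has a positive density, for $\mu$-almost every $(\lambda,p)$ it holds for all values of the two draws, by continuity. Send every coordinate of the first draw of $y$ to $-\infty$, so that $\Phi\to\lambda$. We obtain

$$
m(\Phi(\lambda,p',y'),p'')=u^*(p'')\quad\text{for all }p',y',p''.
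$$

Suppose $0<\lambda<1$ and $D_j(p')\ne0$ for some $j$ and $p'$. As $y'$ varies, $\Phi$ approaches both $\lambda$ and $b_j\ne\lambda$. But $m_j(\cdot,p')$ is strictly monotone, a contradiction. So either $\lambda\in\{0,1\}$ or $D\equiv0$. In both cases every type with positive weight has $u^r\equiv u^*$, and Lemma 6 gives $\theta^r=\theta^*$. *Q.E.D.*

PROOF OF THEOREM 4: A maximizer satisfies $\tilde L\ge\tilde L^\circ$. By (10), every limit pair has $K\le0$. By Lemma 8, it has $\mathcal D=0$. *Q.E.D.*

### A.3. *The Threshold*

Consider a stationary pair with $|\vartheta-\vartheta^\circ|\le\tau$ and $\theta^1-\theta^2=\epsilon\eta$, where $\epsilon>0$ and $|\eta|=1$. Let $\bar\lambda=E\lambda$, and let $a$ be either $1/2$ or $\bar\lambda$. Put

$$
w_1=E\lambda(1-\lambda),\qquad w_2=E(\lambda-a)^2,\qquad q=w_1+w_2=a(1-a).
$$

Let $d_t=D/\epsilon$, $n_t=d_t'S_t^*$, and $\bar n=En_t$. Define $g_t=\log(1-\lambda+\lambda e^{h_t})-ah_t$. For $0<\lambda<1$, this equals $V(\ell_t)-V(\ell_{t+1})$ with $V(\ell)=\log(1+e^\ell)-a\ell$. Let $\vartheta_\epsilon=(\theta^*+\epsilon\eta/2,\;\theta^*-\epsilon\eta/2,\;\omega^*)$.

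**LEMMA 9:** *As $\tau\to0$, uniformly over such pairs and with $\mathcal I,U,\Lambda$ evaluated at $\eta$:*

*(i) $\bar\gamma=\epsilon^2[\mathcal Iw_1+o(q)]$.*

*(ii) $Eg_t=\epsilon(\bar\lambda-a)\bar n+\epsilon^2[\tfrac12(\Lambda+\bar n^2)w_1-\mathcal Iw_2+o(q)]$.*

*(iii) If $a=\bar\lambda$, then $K\ge\epsilon^2[\tfrac12Uw_2+o(q)]$. If $a=1/2$ and $\vartheta=\vartheta_\epsilon$, then $K=\epsilon^2[\tfrac12Uw_2+o(q)]$.*

PROOF: *Step 1: moment bounds.* Let $x_t$ be $p_t$ standardized to have mean zero and identity covariance. The reversed autoregression for $x_t$ has a coefficient of norm $\kappa<1$, because $\operatorname{Var}\psi_t$ is positive definite. So for each $A>0$,

$$
E[e^{A|x_{t-1}|}\mid x_t]\le Ce^{A\kappa|x_t|}. \tag{11}
$$

Also $\lambda_t\le\lambda e^{C\epsilon(1+|x_t|)}$. For small $\epsilon$, it follows that

$$
E[\lambda_te^{A|x_{t-1}|}\mid\lambda,x_t]\le\lambda\big(\tfrac12e^{A|x_t|}+C\big).
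$$

Stationarity gives $E[\lambda e^{A|x_t|}]\le C\bar\lambda$, and hence $E[\lambda W]\le C\bar\lambda$. Likewise $E[(1-\lambda)W]\le C(1-\bar\lambda)$. Since $|\lambda-a|\le(1-a)\lambda+a(1-\lambda)$, each of the finitely many envelopes used below satisfies

$$
E\big[(\lambda(1-\lambda)+|\lambda-a|)\,W\big]\le Cq. \tag{12}
$$

*Step 2: averaging.* We use the martingale decomposition of Gordin (1969). For $|F(Z_t)|\le W$, let

$$
N_F(p)=\sum_{k\ge0}E[F(Z_{t-k})-EF\mid p_t=p].
$$

The drift condition (11) makes the reversed Gaussian autoregression geometrically ergodic in the norm weighted by $e^{A|x|}$ (Meyn and Tweedie (2009, Theorem 16.0.1)). So the series converges geometrically, and $|N_F(p)|\le Ce^{C|p|}$.

Given $(\lambda,p_t)$, the variable $F-EF+N_F(p_{t-1})$ has mean $N_F(p_t)$. For any Lipschitz function $f$, stationarity therefore gives

$$
E[f(\lambda)(F-EF)]=E[(f(\lambda_t)-f(\lambda))\,N_F(p_{t-1})]=O(\epsilon q). \tag{13}
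$$

The last equality uses $|\lambda_t-\lambda|\le\epsilon\lambda(1-\lambda)W$ and (12).

*Step 3: expansions.* The two arguments of $G$ in (7) differ by $D$, and their midpoint is $y_t^*+(\frac12-\lambda)D+O(|D|^2)$. Taylor expansions of (7), (8), and the definitions give

$$
\begin{aligned}
h_t&=\epsilon n_t+\epsilon^2(\tfrac12-\lambda)\,d_t'H_td_t+O(\epsilon^3W),\\
\gamma_t&=\epsilon^2\lambda(1-\lambda)\,[d_t'H_td_t+O(\epsilon W)],\\
\lambda_t-\lambda&=\epsilon\lambda(1-\lambda)\,[n_t+O(\epsilon W)],\\
g_t&=(\lambda-a)h_t+\tfrac12\epsilon^2\lambda(1-\lambda)\,[n_t^2+O(\epsilon W)].
\end{aligned}
$$

By Lemma 6, $d_t-\Delta_t\to0$ pointwise, uniformly in $\eta$, with an envelope. So $E[d_t'H_td_t]$, $E[d_t'\Sigma^{-1}d_t]$, and the long-run variance of $n_t$ differ from $\mathcal I$, $U$, and $\Lambda$ by $o(1)$. Part (i) now follows from (12) and (13).

For (ii), apply the identity in (13) with $F=n_t$, insert the expansion of $\lambda_t-\lambda$, and apply (13) again:

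$$
E[(\lambda-a)n_t]=(\bar\lambda-a)\bar n+\epsilon w_1E[n_tN_n(p_{t-1})]+O(\epsilon^2q).
$$

Since $E[n_tN_n(p_{t-1})]=\sum_{k\ge1}\operatorname{Cov}(n_t,n_{t-k})$, we have

$$
\tfrac12En_t^2+E[n_tN_n(p_{t-1})]=\tfrac12(\Lambda+\bar n^2)+o(1).
$$

For both choices of $a$, $E[(\lambda-a)(\frac12-\lambda)]=-w_2$. Applying (13) to the remaining terms of $g_t$ proves (ii).

*Step 4: the loss of fit.* At $\vartheta_\epsilon$, the nuisance parameters are correct, so $K=\frac12E[(m-u^*)'\Sigma^{*-1}(m-u^*)]$. Moreover $m-u^*=\epsilon(\lambda-\frac12)d_t+O(\epsilon^2W)$. With (13), this gives the second claim in (iii).

For the first claim, let $K_0\ge0$ be the value of $K$ with $\lambda$ replaced by $\bar\lambda$. Put

$$
\nu=m(\lambda,p_t)-m(\bar\lambda,p_t)=\epsilon(\lambda-\bar\lambda)[d_t+O(\epsilon W)].
$$

By Lemma 6, the fitted residual $y_t^*-m(\bar\lambda,p_t)-B(p_t-\rho_0-\rho p_{t-1})$ equals $e_t+\zeta$, where $\zeta$ is a function of $Z_t$ with $|\zeta|\le\tau W$. Since $e_t$ is independent of $(\lambda,p_t)$,

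$$
K=K_0-E[\zeta'\Sigma^{-1}\nu]+\tfrac12E[\nu'\Sigma^{-1}\nu].
$$

The middle term is $O(\tau\epsilon^2q)$, by (12), (13), and $E(\lambda-\bar\lambda)=0$. The last term is $\epsilon^2[\frac12Uw_2+o(q)]$. *Q.E.D.*

PROOF OF THEOREM 5: (i) Choose a neutral unit vector $\eta$ with $U\Lambda<4\mathcal I^2$. Evaluate $L$ at $\vartheta_\epsilon$ and $\lambda_{T+1}=1/2$, and take $a=1/2$. The function $V$ is minimized at $\ell_{T+1}=0$, so $\sum_tg_t\ge0$. Every limit pair from Lemma 7 therefore has $Eg_t\ge0$.

The symmetric difference quotient satisfies $d_t=\Delta_t+O(\epsilon^2W)$, so $\bar n=O(\epsilon^2)$. Lemma 9(ii) gives $\mathcal Iw_2\le\frac12\Lambda w_1+o(1)$. Since $w_1+w_2=\frac14$, this means

$$
w_2\le\frac{\Lambda}{4(2\mathcal I+\Lambda)}+o(1).
$$

By Lemma 9(i) and (iii),

$$
\bar\gamma-K=\epsilon^2\big[\mathcal Iw_1-\tfrac12Uw_2+o(1)\big]\ge\frac{\epsilon^2}{4}\left[\frac{4\mathcal I^2-U\Lambda}{2(2\mathcal I+\Lambda)}+o(1)\right].
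$$

Fix $\epsilon$ small enough that $\vartheta_\epsilon$ is in the parameter set and the right side is at least some $c_0>0$. By (10), $\liminf\frac1T\log(\max L/L^\circ)\ge c_0$ almost surely.

Every limit pair of the maximizers thus has $\bar\gamma\ge c_0+K\ge c_0$. Finally,

$$
\lambda(1-\lambda)|\theta^1-\theta^2|\le\lambda|\theta^1-\theta^*|+(1-\lambda)|\theta^2-\theta^*|,
$$

and the right side is bounded. By (9) and the Cauchy–Schwarz inequality, $\bar\gamma\le C\sqrt{\mathcal D}$. Both claims follow.

(ii) Consider first a stationary pair with $\theta^1\ne\theta^2$ and $0<\lambda<1$ almost surely. Take $a=\bar\lambda$, so that $q>0$. An integrable increment of a stationary real sequence has mean zero, so $Eh_t=Eg_t=0$.

The first equality gives $\bar n=O(\epsilon)$. For small $\tau$, the direction $\eta$ is therefore close to a neutral unit vector. By compactness and $\chi^*<1/2$, the quantity $4\mathcal I^2-U\Lambda$ is negative and bounded away from zero.

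The second equality and Lemma 9(ii) give $w_2=q\Lambda/(2\mathcal I+\Lambda)+o(q)$. Hence, for small $\tau$,

$$
\bar\gamma-K\le\epsilon^2q\left[\frac{4\mathcal I^2-U\Lambda}{2(2\mathcal I+\Lambda)}+o(1)\right]<0. \tag{14}
$$

Now take any limit pair of the maximizers. Since $L\ge L^\circ$, it has $\bar\gamma-K\ge0$. If $\theta^1=\theta^2$, then $\bar\gamma=0$.

Otherwise, split $\mu$ into its parts on $\lambda\in\{0,1\}$ and on $\lambda\in(0,1)$. Each part is invariant, and $\bar\gamma-K$ is linear in $\mu$. The first part has $\bar\gamma=0$ and $K\ge0$. The second satisfies (14) after normalization, so it must have zero mass.

In both cases $\bar\gamma=0$, and therefore $K=0$. Lemma 8 gives $\mathcal D=0$. *Q.E.D.*
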